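# Gap Functions with Positive Infimum in Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which convex functions with finite positive infimum are gap functions, in the sense of Iusem and Sosa, of equilibrium problems on a closed convex subset $K$ of a separable or reflexive Banach space. For pseudomonotone problems they are the increasing limits of lower semicontinuous convex functions with nonpositive infima. For cyclically monotone problems they are the increasing limits of lower semicontinuous convex functions which are unbounded below.

In finite dimension, a pseudomonotone problem is solvable if its gap function has a nonempty bounded set of minimizers. We show that in a reflexive space this criterion is valid on $K$ exactly when $K$ contains no divergent sequence whose normalized terms tend weakly to zero. On every other $K$, each proper, coercive, lower semicontinuous convex function with positive infimum is the gap function of a cyclically monotone problem without solutions. If the space is also separable, this problem can be the variational inequality of a smooth convex function.

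**Keywords:** Equilibrium Problems, Gap Functions, Pseudomonotonicity.

## 1 Introduction

Let $X$ be a real Banach space and $K\subset X$ a nonempty closed convex set. We study the equilibrium problem of Blum and Oettli [4],

$$\text{EP: find } x\in K \text{ with } f(x,y)\ge 0 \text{ for every } y\in K,$$

where $f:K\times K\to\mathbb R$ always satisfies, in the norm topology:

- P1: $f$ vanishes on the diagonal,
- P2: each $f(x,\cdot)$ is convex and lower semicontinuous,
- P3: each $f(\cdot,y)$ is upper semicontinuous.

Four classes of problems will appear, each contained in the preceding one.

a) *Pseudomonotone problems:* $f(x,y)\ge0$ implies $f(y,x)\le0$.

b) *Monotone problems:* $f(x,y)+f(y,x)\le0$.

c) *Cyclically monotone problems:* $f(x_0,x_1)+\dots+f(x_{n-1},x_n)+f(x_n,x_0)\le0$ for all finite families in $K$.

d) *Gradient problems:* $f(x,y)=\langle\nabla H(x),y-x\rangle$, where $H:X\to\mathbb R$ is convex and continuously Fréchet differentiable.

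Extending a construction of Auslender [3], Iusem and Sosa [11] attached to EP the gap function

$$g_f(x):=\sup_{y\in K}f(y,x),\qquad x\in K.$$

It is nonnegative, convex and lower semicontinuous. Let $m$ be its infimum and $M\subset K$ its set of minimizers.

**Theorem 1.1** ([11], Proposition 2.5, Theorem 3.3, Proposition 3.9 and Theorem 3.10) *Let $f$ be pseudomonotone.*

1. *The solutions of EP are the zeros of $g_f$.*
2. *If $X$ is finite dimensional and $M$ is nonempty and bounded, then EP has a solution.*

Item 2, which builds on work of Crouzeix [6], is of interest because it does not mention the value $m$: the shape of the gap function forces $m=0$. Some restriction on the shape is needed, as [11] indicates with the formula $1-y/x$ on a half-line, for which $m=1$ and $M=K$. To know how far item 2 can be improved, one must know which functions with positive infimum are gap functions.

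Later work in infinite dimension concerns conditions on $f$ or $K$. Daniilidis and Hadjisavvas [7] characterized nonempty bounded solution sets of variational inequalities by coercivity conditions. He [10] extended the recession criterion for pseudomonotone variational inequalities to reflexive spaces when the barrier cone of $K$ has interior points. Such sets are the well-positioned sets of Adly, Ernst and Théra [1], and the sequential condition of our Theorem 4.3 is taken from [1] and from Marinacci and Montrucchio [12]. Borwein and Dutta [5] studied the gap function of a monotone inclusion as a section of the Fitzpatrick function. We know of no earlier description of the gap functions with positive infimum.

In section 2 we derive necessary conditions in separable or reflexive spaces. In section 3 we prove that they are sufficient for classes (a) and (c). For class (b) we obtain a necessary condition and a sufficient one, but no general characterization. An example in $\ell^2$ separates the three classes with exact constants. In section 4 we list the real-valued gap functions with positive infimum on a whole separable space, and we find all the sets $K$ in a reflexive space on which item 2 of Theorem 1.1 is valid.

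## 2 Gap functions and approximation from below

We call $g:K\to\mathbb R\cup\{+\infty\}$ *admissible* if it is convex and lower semicontinuous and $0<\inf_Kg<+\infty$. We write $m$ for this infimum. By Theorem 1.1, a pseudomonotone problem with an admissible gap function has no solution. The case $m=0$ needs no discussion for real-valued $g$, since $f(x,y)=g(y)-g(x)$ then has gap function $g$.

An *affine minorant* of $g$ is a continuous affine function on $X$ which does not exceed $g$ on $K$, and its *slope* is its linear part. A proper lower semicontinuous convex function is the supremum of its affine minorants.

When $X$ is separable, the supremum of a family of lower semicontinuous functions on $K$ is the supremum of a countable subfamily. This is the Lindelöf property applied to their strict hypographs. Repeating each member infinitely often, we then get, for any admissible $g$, affine minorants $\lambda_i$ such that

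$$\limsup_{i\to\infty}\lambda_i(x)=g(x)\quad\text{for all }x\in K.\tag{1}$$

The following known fact is used in [11] as well.

**Lemma 2.1** *If $f$ is pseudomonotone and $C\subset K$ is nonempty, convex and weakly compact, then some $x\in C$ satisfies $f(y,x)\le0$ for all $y\in C$.*

**Proof:** The sets $L(y):=\{x\in C: f(y,x)\le0\}$, $y\in C$, are weakly compact by P2. Let $x$ be a convex combination of $y_1,\dots,y_n\in C$. If $x$ were in none of the $L(y_i)$, pseudomonotonicity would give $f(x,y_i)<0$ for all $i$, and then $f(x,x)<0$ by P2. So the convex hull of $y_1,\dots,y_n$ is covered by $L(y_1),\dots,L(y_n)$. By Ky Fan's lemma ([8], Lemma 1), compact sets with this covering property have a common point. □

**Definition 2.2** *An approximation of an admissible $g$ is a nondecreasing sequence of convex lower semicontinuous functions $p_j:K\to\mathbb R\cup\{+\infty\}$ converging pointwise to $g$. For $c\in[-\infty,+\infty)$, we say that $g$ has property $D(c)$ if it has an approximation with $\inf_Kp_j\le c$ for all $j$.*

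The definition is modelled on the truncated gap functions of [11], Lemma 3.5. The usual Lipschitz regularization allows us to work with continuous functions.

**Lemma 2.3** *For each approximation $\{p_j\}$ of $g$ there is a nondecreasing sequence of convex Lipschitz functions $g_j:X\to\mathbb R$ such that $g_j\le p_j$ and $g_j\to g$ on $K$.*

**Proof:** Let $\ell$ be an affine minorant of $p_1$, with slope of norm $L$. Put

$$g_j(x):=\inf_{z\in K}\{p_j(z)+(L+j)\|x-z\|\}.$$

Then $\ell\le g_j<+\infty$. The $g_j$ are convex and Lipschitz, they increase with $j$, and $g_j\le p_j$ on $K$. Any affine minorant of any $p_k$ lies below $g_j$ for large $j$. Hence $\lim_jg_j\ge p_k$ on $K$ for every $k$. □

**Proposition 2.4** *Let $X$ be separable or reflexive, and let $g_f$ be admissible.*

1. *If $f$ is pseudomonotone, then $g_f$ has $D(0)$.*
2. *If $f$ is monotone, then $g_f$ has $D(-m)$.*
3. *If $f$ is cyclically monotone, then $g_f$ has $D(-\infty)$.*

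**Proof:** There is an increasing sequence of nonempty, convex, weakly compact sets $K_j\subset K$ such that the functions $p_j:=\sup_{y\in K_j}f(y,\cdot)$ form an approximation of $g_f$. In the reflexive case, intersect $K$ with large balls. In the separable case, choose $\{y_i\}$ with $g_f=\sup_if(y_i,\cdot)$ and let $K_j$ be the convex hull of $y_1,\dots,y_j$.

1. Apply Lemma 2.1 to $K_j$.

2. Fix $r<m$. The relatively weakly open sets $\{x\in K_j:f(w,x)>r\}$, $w\in K$, cover $K_j$. So $\max_if(w_i,\cdot)>r$ on $K_j$ for some $w_1,\dots,w_n\in K$. By [9], if finitely many real convex functions on a convex set are never all negative, then some convex combination of them is nonnegative. Thus $\sum_it_if(w_i,\cdot)\ge r$ on $K_j$ for some convex weights $t_i$. For $w:=\sum_it_iw_i$ and $y\in K_j$,
$$f(y,w)\le\sum_it_if(y,w_i)\le-\sum_it_if(w_i,y)\le-r .$$
Hence $p_j(w)\le-r$. Let $r$ tend to $m$.

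3. Starting from any $x_0\in K$, choose $x_{k+1}\in K$ with $f(x_{k+1},x_k)\ge m/2$. The cycle $y,x_n,x_{n-1},\dots,x_0$ gives
$$f(y,x_n)\le-nm/2-f(x_0,y).$$
Since $f(x_0,\cdot)$ is bounded below on $K_j$, we get $p_j(x_n)\to-\infty$ as $n\to\infty$. □

## 3 Realization Results

We now construct problems with a prescribed gap function. The constructions work in any Banach space.

Given an approximation of $g$, take $\{g_j\}$ from Lemma 2.3 and define $G_s:X\to\mathbb R$, $s\in\mathbb R$, as follows. Put $G_j:=g_j-1/j$ for integers $j\ge1$, interpolate affinely in $s$ between consecutive integers, and put $G_s:=G_1+s-1$ for $s\le1$. Then $G_s(x)$ is jointly continuous and convex in $x$. For $x\in K$ it increases strictly from $-\infty$ to $g(x)$ as $s$ runs over $\mathbb R$.

**Proposition 3.1** *An admissible $g$ with $D(0)$ is the gap function of a continuous pseudomonotone $f$.*

**Proof:** Use an approximation which witnesses $D(0)$. For $y\in K$, let $\sigma(y)$ be the unique $s$ with $G_s(y)=0$. Strict inequalities $G_{s_1}(y)<0<G_{s_2}(y)$ persist near $y$, so $\sigma$ is continuous. Define

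$$f(y,x):=G_{\sigma(y)}(x).$$

This function is continuous and satisfies P1 and P2. It is pseudomonotone, because $f(y,x)\ge0$ and $f(x,y)\le0$ are both equivalent to $\sigma(y)\ge\sigma(x)$.

Clearly $f(y,x)\le g(x)$. For each $j$ there is $y\in K$ with $G_j(y)<0$. Then $\sigma(y)>j$ and $f(y,x)\ge G_j(x)$ for all $x\in K$. Therefore $g_f=g$. □

The next lemma is our main construction. It assembles a convex potential from countably many pieces, each of which dominates the others at one point of $K$. The pieces have a logarithmic tail, suggested by the example $1-y/x$ of [11].

**Lemma 3.2** *Let $g$ be admissible. Let $g_i:X\to\mathbb R$ be convex Lipschitz functions with $g_i\le g$ and $\limsup_ig_i=g$ on $K$. Assume one of the following:*

- **C1.** *the sequence $\{g_i\}$ is nondecreasing and each $g_i$ is unbounded below on $K$,*
- **C2.** *the $g_i$ are affine, and for all $i$ and $R>0$ there is $y\in K$ with $g_i(y)=0$ and $g_j(y)\le-R$ for all $j<i$.*

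*Then $g$ is the gap function of a continuous cyclically monotone $f$. Under C2 we can take a gradient problem in which $\nabla H$ is weak-to-norm continuous on bounded sets.*

**Proof:** Dividing $g$ and the $g_i$ by $m$, we assume $m=1$. Put

$$E(t):=\begin{cases}e^t&\text{if }t\ge0,\\ 1/(1-t)&\text{if }t<0,\end{cases}\qquad \psi:=\log E .$$

The function $\psi$ is convex and continuously differentiable, $E$ is increasing, and $0<E'\le E$.

*Step 1: choice of the pieces.* We shall choose $a_i>0$, $\varepsilon_i\in(0,1]$ and $y_i\in K$ by induction, and set

$$\varphi_i:=\max\{g_i,\ 1+\varepsilon_i(g_i-1)\}.$$

Whatever $\varepsilon_i$ is, $\varphi_i$ is convex, $|\varphi_i|\le\max\{1,|g_i|\}$, and $g_i\le\varphi_i\le g$ on $K$.

Suppose the choices have been made for $j<i$. Let $B_i$ be a closed ball about the origin, of radius at least $i$, which contains $y_1,\dots,y_{i-1}$. Put $C_i:=1+\operatorname{Lip}(g_i)+\sup_{B_i}|g_i|$, and take $a_i>0$ with

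$$a_iC_ie^{C_i}\le2^{-i}\min\{1,a_1,\dots,a_{i-1}\}.\tag{2}$$

Then choose $\varepsilon_i$ and $y_i$ so that

$$\varphi_i(y_i)=0,\qquad\varphi_j(y_i)\le-2^i/a_i\quad\text{for all }j<i.\tag{3}$$

Under C2 this is possible with all $\varepsilon_i=1$, that is, with $\varphi_i=g_i$. Under C1 the set $g_i(K)$ is an interval unbounded below, so for every small $\varepsilon_i$ there is $y_i\in K$ with $g_i(y_i)=1-1/\varepsilon_i$. At this point $\varphi_i(y_i)=0$. For $j<i$ we have $g_j\le g_i$, so $\varphi_j(y_i)\le1-\varepsilon_j/\varepsilon_i$. Thus (3) holds when $\varepsilon_i$ is small enough.

*Step 2: the bifunction.* For $x,y\in X$ define

$$Z(y):=\sum_ia_iE(\varphi_i(y)),\qquad N(y,x):=\sum_ia_iE'(\varphi_i(y))\,(\varphi_i(x)-\varphi_i(y)),$$

$$f(y,x):=N(y,x)/Z(y),\qquad H:=\log Z .$$

By (2), both series converge absolutely and uniformly on bounded sets. Hence $f$ is continuous and satisfies P1 and P2.

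We can write $f(y,x)=\sum_i\pi_ib_i$, where

$$\pi_i:=a_iE(\varphi_i(y))/Z(y),\qquad b_i:=\psi'(\varphi_i(y))\,(\varphi_i(x)-\varphi_i(y)),$$

and $\sum_i\pi_i=1$. Convexity of $\psi$ gives $e^{b_i}\le E(\varphi_i(x))/E(\varphi_i(y))$. By Jensen's inequality,

$$f(y,x)\le\log\sum_i\pi_ie^{b_i}\le H(x)-H(y).\tag{4}$$

So $f$ is cyclically monotone.

*Step 3: $g_f\le g$.* Let $x\in K$ and $t:=\varphi_i(y)$. If $t\ge0$, then $b_i=\varphi_i(x)-t\le g(x)$. If $t<0$, then

$$b_i\le\frac{g(x)-t}{1-t}\le g(x),$$

because $g(x)\ge1$. Hence $f(y,x)\le g(x)$.

*Step 4: $g_f\ge g$.* Fix $x\in K$ and $i\ge\|x\|$. By (2), $\sum_ja_j\le1$ and $S:=\sum_ja_j|\varphi_j(x)|$ is finite. We evaluate the two series at $y=y_i$.

- The $i$-th terms of $Z$ and $N$ equal $a_i$ and $a_i\varphi_i(x)$.
- For $j<i$, (3) gives $\varphi_j(y_i)<0$ and $E'(\varphi_j(y_i))\le E(\varphi_j(y_i))\le2^{-i}a_i$. These terms contribute at most $2^{-i}a_i$ to $Z$ and at least $-2^{-i}a_iS$ to $N$.
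- For $j>i$, both $x$ and $y_i$ lie in $B_j$. By (2), these terms contribute at most $2^{-i}a_i$ to $Z$ and at least $-2^{1-i}a_i$ to $N$.

Therefore

$$1\le Z(y_i)/a_i\le1+2^{1-i},\qquad N(y_i,x)/a_i\ge g_i(x)-2^{-i}(S+2).$$

It follows that $\limsup_if(y_i,x)\ge\limsup_ig_i(x)=g(x)$.

*Step 5: the affine case.* Under C2, let $v_i$ be the slope of $\varphi_i=g_i$. By (2), the series $\sum_ia_iE'(\varphi_i(y))v_i$ converges in norm, uniformly on bounded sets, and its sum is $\nabla Z(y)$. The terms of this series and of $Z$ are weak-to-norm continuous. Hence so is $\nabla H=\nabla Z/Z$ on bounded sets. Finally, $f(y,x)=\langle\nabla H(y),x-y\rangle$, and (4) shows that $H$ is convex. □

We can now state the characterization.

**Theorem 3.3** *Let $X$ be separable or reflexive, and let $g$ be admissible on $K$.*

1. *$g$ is the gap function of a pseudomonotone problem on $K$ if and only if it has $D(0)$.*
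2. *$g$ is the gap function of a cyclically monotone problem on $K$ if and only if it has $D(-\infty)$.*

*In both cases the bifunction can be chosen continuous.*

**Proof:** Necessity is Proposition 2.4. Sufficiency follows from Proposition 3.1 for item 1, and from Lemma 2.3 and Lemma 3.2 with C1 for item 2. □

Item 1 decides the validity of every existence criterion which is stated in terms of the gap function alone. Let $\mathcal G$ be a class of proper lower semicontinuous convex functions on $K$ which attain their minima. The statement "every pseudomonotone problem on $K$ with $g_f\in\mathcal G$ is solvable" is true exactly when no admissible member of $\mathcal G$ has $D(0)$.

For monotone problems, the necessary condition $D(-m)$ is sufficient when $g$ is finite and continuous and the level $-m$ is approached along a minimizing sequence. The construction uses the skew symmetry of Wald's game [13], in which the larger number wins.

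**Proposition 3.4** *Let $g$ be admissible, real-valued and continuous. Suppose that there are an approximation $\{p_j\}$ and points $z_j\in K$ with $g(z_j)\to m$ and $\limsup_jp_j(z_j)\le-m$. Then $g$ is the gap function of a monotone problem.*

**Proof:** Build $G_s$ from $\{p_j\}$ as above. For $y\in K$ put

$$F_y(s):=\max\Big\{0,\ 1+\frac{G_s(y)-g(y)}{2m}\Big\}.$$

This is a continuous distribution function which vanishes near $-\infty$. We have

$$G_s(y)\le g(y)-2m+2mF_y(s),\tag{5}$$

with equality on the support of $dF_y$. Since $\int F_y\,dF_y=1/2$, it follows that $\int G_s(y)\,dF_y(s)=g(y)-m$. Define

$$f(y,x):=\int G_s(x)\,dF_y(s)-g(y)+m .$$

The integrand is bounded on the support, so $f$ is finite. It satisfies P1, and $f(y,x)\le g(x)$.

Property P2 follows from the convexity of $G_s$ and Fatou's lemma. If $y_n\to y$, then $F_{y_n}\to F_y$ pointwise, so the corresponding measures converge weakly. As $s\mapsto G_s(x)$ is continuous and bounded above, P3 follows.

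By (5), applied at $x$,

$$f(y,x)\le g(x)-g(y)-m+2m\int F_x\,dF_y .$$

Add the same inequality with $x$ and $y$ interchanged. Since $\int F_x\,dF_y+\int F_y\,dF_x=1$, we obtain $f(x,y)+f(y,x)\le0$.

The hypothesis gives $\limsup_j(G_j(z_j)-g(z_j))\le-2m$, so $\delta_j:=F_{z_j}(j)\to0$. Since $G_0\le G_j-1$, it also gives $F_{z_j}(0)=0$ for large $j$. For such $j$,

$$f(z_j,x)\ge(1-\delta_j)G_j(x)+\delta_jG_0(x)-g(z_j)+m .$$

The right hand side tends to $g(x)$. Hence $g_f=g$. □

The three levels in Proposition 2.4 are all sharp, and they give different classes of functions even in a Hilbert space.

**Proposition 3.5** *Let $K=\{x\in\ell^2:|x_n|\le1\text{ for all }n\}$ and $g(x)=m+\sup_nx_n$, with $m>0$. Then $g$ is the gap function of*

1. *a pseudomonotone problem if and only if $m\le1$,*
2. *a monotone problem if and only if $m\le1/2$,*
3. *a cyclically monotone problem for no value of $m$.*

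**Proof:** The function $g$ is continuous and convex, with infimum $m$. The functions $p_j(x):=m+\max_{n\le j}x_n$ form an approximation. At $z_j:=-(e_1+\dots+e_j)$ we have $g(z_j)=m$ and $p_j(z_j)=m-1$.

Conversely, let $\{q_j\}$ be any approximation. For $z\in K$, convexity gives

$$q_j(z)\ge2q_j(0)-q_j(-z)\ge2q_j(0)-m-1 ,$$

and $q_j(0)\to m$. So $g$ has $D(c)$ if and only if $c\ge m-1$. Now apply Theorem 3.3 for items 1 and 3, and Propositions 2.4 and 3.4 for item 2. □

## 4 Applications

We begin with an example which shows that item 2 of Theorem 1.1 fails in $\ell^2$ even for affine monotone operators. Consider the classical isometry without fixed points $U(y):=(1,y_1,y_2,\dots)$. Put $T:=I-U$, $K:=\ell^2$ and $f(x,y):=\langle Tx,y-x\rangle$.

The operator $T$ is monotone, since $U$ is nonexpansive. From $\|Uy\|^2=\|y\|^2+1$ we get $2\langle Ty,y\rangle=\|Ty\|^2-1$. Hence

$$f(y,x)=\tfrac12\big(1+\|x\|^2-\|x-Ty\|^2\big).$$

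The range of $T$ is dense, because the backward shift has no nonzero fixed vector in $\ell^2$. Thus $g_f(x)=\frac12(1+\|x\|^2)$. The gap function is strongly convex and $M=\{0\}$, yet there is no solution.

The next theorem shows that nothing is special about this function. For real-valued gap functions on a whole separable space, the finite dimensional obstruction of Theorem 1.1 is the only one. A function is called *coercive* if its sublevel sets are bounded.

**Theorem 4.1** *Let $K=X$ be separable and let $g$ be admissible.*

*i) If the slopes of the affine minorants of $g$ span an infinite dimensional space, then $g$ is the gap function of a gradient problem.*

*ii) If $g$ is real-valued, the following statements are equivalent:*

1. *$g$ is the gap function of a pseudomonotone problem,*
2. *$g$ is the gap function of a cyclically monotone problem,*
3. *$g$ cannot be written as $\gamma\circ A$ with $n\ge0$, $A:X\to\mathbb R^n$ linear, continuous and onto, and $\gamma:\mathbb R^n\to\mathbb R$ coercive.*

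**Proof:** **i)** Take $\{\lambda_i\}$ as in (1). Given $g_1,\dots,g_{i-1}$, choose an affine minorant $\mu_i$ whose slope is outside the span of the slopes of $g_1,\dots,g_{i-1},\lambda_i$. Put $g_i:=(1-t_i)\lambda_i+t_i\mu_i$, with $t_i\in(0,1)$ so small that

$$|g_i(x)-\lambda_i(x)|\le(1+\|x\|)/i\quad\text{for all }x\in X.$$

The $g_i$ are affine minorants with $\limsup_ig_i=g$, and their slopes are linearly independent. So $y\mapsto(g_1(y),\dots,g_i(y))$ maps $X$ onto $\mathbb R^i$. Thus C2 holds and Lemma 3.2 applies.

**ii)** The implication (2 ⇒ 1) is clear.

**(1 ⇒ 3)** Suppose that $g=\gamma\circ A$ as in statement 3. By Proposition 2.4 and Lemma 2.3, there are convex Lipschitz functions $g_j\uparrow g$ with $\inf g_j\le0$. Each $g_j$ is bounded above on the cosets of $\ker A$, hence constant on them. So $g_j=\gamma_j\circ A$, where $\gamma_j$ is convex and finite on $\mathbb R^n$.

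Let $\xi$ minimize $\gamma$, and let $B$ be a closed ball about $\xi$ with $\gamma\ge m+1$ on its boundary. By Dini's theorem, $\gamma_j\to\gamma$ uniformly on $B$. For large $j$ we then have $\gamma_j>\gamma_j(\xi)$ on the boundary, so $\inf\gamma_j=\min_B\gamma_j$ by convexity. This tends to $m>0$, a contradiction.

**(3 ⇒ 2)** By (i), we may assume that the slopes span a finite dimensional space, with basis $v_1,\dots,v_n$. Then $A:=(v_1,\dots,v_n)$ is onto and $g=\gamma\circ A$ with $\gamma$ convex.

By statement 3, $\gamma$ is not coercive, so it has a nonzero recession direction. Hence there is $d\in X$ with $Ad\ne0$ such that $t\mapsto g(td)$ is nonincreasing. Every slope $v$ then satisfies $\langle v,d\rangle\le0$. Since $Ad\ne0$, the inequality is strict for the slope of some affine minorant $\ell$. The functions $p_j:=(1-1/j)g+\ell/j$ increase to $g$ and tend to $-\infty$ along $d$. So $g$ has $D(-\infty)$, and Theorem 3.3 applies. □

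We turn to general sets $K$. Call $\{x^k\}\subset K\setminus\{0\}$ a *vanishing sequence* if $\|x^k\|\to+\infty$ and $x^k/\|x^k\|$ converges weakly to $0$. Along such a sequence, the values of affine minorants can be prescribed almost freely.

**Lemma 4.2** *Let $X$ be reflexive and let $K$ contain a vanishing sequence. Let $g$ be admissible and coercive. Then there are $\{x^k\}\subset K$ and $\alpha,\beta>0$ with the following property. For every affine minorant $\lambda$ of $g$, every $t\in(0,1)$ and all numbers $\tau_k$ with $|\tau_k|\le k$, there is an affine minorant $\ell$ such that $\ell(x^k)=\tau_k$ for all large $k$ and*

$$|\ell(x)-\lambda(x)|\le t\,(|\lambda(x)|+\alpha\|x\|+\beta)\quad\text{for all }x\in X.\tag{6}$$

**Proof:** Since $g$ is proper, convex, positive and coercive, there are $\alpha,\beta>0$ with $g(x)\ge\alpha\|x\|-\beta$ on $K$.

Every normalized weakly null sequence has a basic subsequence (Bessaga and Pełczyński; see [2], Section 1.5). So there is a vanishing sequence with $\|x^k\|\ge2^k$ such that the vectors $u_k:=x^k/\|x^k\|$ form a basic sequence. Extend its coefficient functionals to a bounded sequence $\{u_k^*\}\subset X^*$.

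Let $Y_n$ be the closed span of $\{u_k:k\ge n\}$. We claim that the norm of $v|_{Y_n}$ tends to $0$ for each $v\in X^*$. Otherwise there are unit vectors $y_n\in Y_n$ with $\langle v,y_n\rangle$ bounded below by a positive number. A weak cluster point of $\{y_n\}$ would then be a nonzero element of $\bigcap_nY_n=\{0\}$.

Write $(1-t)\lambda-t\beta=c+\langle v,\cdot\rangle$. Let $v_n\in X^*$ be a norm preserving extension of $v|_{Y_n}$, and put

$$w_n:=-v_n+\sum_{k\ge n}\frac{\tau_k-c}{\|x^k\|}\,u_k^* .$$

Then $\|w_n\|\to0$. Fix $n$ with $\|w_n\|\le t\alpha$, and let $\ell:=(1-t)\lambda-t\beta+w_n$. On $K$ we have

$$\ell(x)\le(1-t)g(x)+t(\alpha\|x\|-\beta)\le g(x).$$

Moreover (6) holds, and $\ell(x^k)=\tau_k$ for $k\ge n$. □

The last theorem gives the exact range of item 2 of Theorem 1.1 in reflexive spaces. Its implication (1 ⇒ 2) is the usual recession argument, as in [11], Theorem 3.12. The new assertions are the converse and the statements about arbitrary coercive $g$.

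**Theorem 4.3** *Let $X$ be reflexive. The following statements are equivalent:*

1. *$K$ contains no vanishing sequence,*
2. *every pseudomonotone problem on $K$ for which $M$ is nonempty and bounded has a solution.*

*If they fail, then every coercive admissible function on $K$ is the gap function of a continuous cyclically monotone problem. If in addition $X$ is separable, it is the gap function of a gradient problem in which $\nabla H$ is weak-to-norm continuous on bounded sets.*

**Proof:** **(1 ⇒ 2)** For large $n$, Lemma 2.1 gives $z^n\in K$ such that $f(y,z^n)\le0$ for all $y\in K$ with $\|y\|\le n$. If $\{z^n\}$ has a bounded subsequence, then by P2 any weak cluster point of it is a zero of $g_f$, hence a solution.

Otherwise $\|z^n\|\to\infty$, and along a subsequence $z^n/\|z^n\|$ converges weakly to some $d$. By statement 1, $d\ne0$. Fix $x\in M$ and $t>0$, and put $t_n:=t/\|z^n\|$. For large $n$ the points $(1-t_n)x+t_nz^n$ lie in $K$, and they converge weakly to $x+td$ along the subsequence. Hence $x+td\in K$. For each $y\in K$, P2 gives

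$$f(y,x+td)\le\liminf_n\big[(1-t_n)f(y,x)+t_nf(y,z^n)\big]\le f(y,x),$$

where the lower limit is taken along the subsequence. So $g_f(x+td)\le m$ for all $t>0$, which contradicts the boundedness of $M$.

**Realization.** Suppose that statement 1 fails, and let $g$ be admissible and coercive. Take $\{x^k\}$ from Lemma 4.2. Let $p_j$ be the supremum of all affine minorants $\ell$ of $g$ such that $\ell(x^k)\le-k$ for every $k\ge j$.

These families increase with $j$. By Lemma 4.2 with $\tau_k=-k$, they are eventually nonempty, and every affine minorant of $g$ is a pointwise limit of members of their union. After discarding finitely many indices, $\{p_j\}$ is therefore an approximation of $g$. Since $p_j(x^k)\le-k$ for $k\ge j$, the function $g$ has $D(-\infty)$, and Theorem 3.3 applies.

Now let $X$ be separable. Take $\{\lambda_i\}$ as in (1), and split $\mathbb N$ into disjoint infinite sets $N_1,N_2,\dots$. Lemma 4.2, with $t$ small enough, gives affine minorants $g_i$ such that $|g_i(x)-\lambda_i(x)|\le(1+\|x\|)/i$ on $X$ and, for $k$ large depending on $i$,

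$$g_i(x^k)=\begin{cases}0&\text{if }k\in N_i,\\-k&\text{otherwise.}\end{cases}$$

Then $\limsup_ig_i=g$ on $K$. Condition C2 holds with $y=x^k$ for a large $k\in N_i$, and Lemma 3.2 gives the gradient problem.

**(2 ⇒ 1)** If statement 1 fails, fix $x_0\in K$ and realize $g(x)=1+\|x-x_0\|^2$. The resulting problem has $M=\{x_0\}$ and $m=1$. By Theorem 1.1 it has no solution. □

**Remark 4.4** *The gradient problem of Theorem 4.3 is the optimality condition for minimizing $H$ on $K$. By [11], Theorem 4.2, when a convex minimization problem in a reflexive space is written with the bifunction $H(y)-H(x)$, the minimizers of a proper gap function are solutions. Theorem 4.3 shows that nothing of this survives the passage to the equivalent bifunction $\langle\nabla H(x),y-x\rangle$. In a separable reflexive space, on any $K$ which contains a vanishing sequence, the gap function can then be any coercive admissible function, while $H$ has no minimizer on $K$.*
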